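# Learning under Partially Observed Constraints: A Classification of Minimax Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study contextual decision problems in which a learner maximizes reward subject to budgets, while seeing rewards and costs only through an arbitrary finite feedback channel. Assuming only that some action is free, we determine the minimax rate of regret and constraint violation for every such problem, up to logarithmic factors in the horizon. With $T$ rounds and $e^L$ policies, the rate is one of

$$0,\quad \sqrt T,\quad \sqrt{TL},\quad T^{2/3},\quad \sqrt{TL}+T^{2/3},\quad T^{2/3}L^{1/3},\quad T.$$

All seven occur, and two explicit indices of the problem decide which applies. When the policy class and budget are held fixed, we characterize the entire trade-off between regret and violation. For positive budgets, the possible exponents of $T$ are then exactly $1$ and the rational numbers in $[0,2/3]$.

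## 1 Introduction

Suppose that a writing assistant should have as many of its suggestions accepted as possible, while staying close on average to what its users meant to write. A user who rejects a suggestion types the intended word, which shows how far off the suggestion was. A user who accepts gives no such information. The more successful the assistant becomes, the less it sees of its constraint.

Agarwal, Gentile and Marinov (2023) formalized this as contextual bandits with user-triggered supervision. They obtained a $T^{2/3}$ rate in general, and $\sqrt T$ rates under several sufficient conditions. Their work raises a broader question: which properties of the feedback determine the cost of learning under a constraint?

Without constraints, the answer is the classification theorem of partial monitoring. Every finite game has minimax regret of order $0$, $\sqrt T$, $T^{2/3}$ or $T$, depending on how differences between actions can be observed (Bartók et al., 2014). Constraints add two difficulties. The actions that must be compared depend on unknown shadow prices. Also, differences no longer suffice, because the learner must know how much it is spending.

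Earlier work falls into two groups, discussed in Appendix A. Work on constrained bandits typically assumes that the reward and cost of the chosen action are observed. Work on partial monitoring allows arbitrary feedback, but its classifications concern a single objective. To our knowledge, no classification was known when both features are present.

**Our Contributions.**

1. *Lower bound:* We define a comparison index and an accounting index, and show that each forces its own lower bound (Theorem 1).
2. *Optimal algorithm and classification:* We attain the sum of the two bounds in every game, up to a factor $O(\ln^2T)$ and with no strict feasibility assumption (Theorem 2).
3. *User-triggered supervision:* Budgeted autocompletion realizes three of the seven rates. One of them, $\sqrt{TL}+T^{2/3}$, has no unconstrained counterpart (Corollary 1).
4. *Fixed policy classes and budgets:* We characterize all attainable regret–violation trade-offs (Theorem 3) and all possible minimax exponents (Theorem 4).

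## 2 The Setting and a Lower Bound

### 2.1 Partial monitoring with budgets

A *game* has finite sets $A$ of $K$ actions, $Y$ of outcomes and $Z$ of signals. Under outcome $y$, action $a$ earns reward $r(a,y)\in[0,1]$, incurs costs $c(a,y)\in[0,1]^m$, and produces signal $z$ with probability $S_a(z\mid y)$. We view $S_a$ as a $Z\times Y$ matrix.

The learner knows the game, the horizon $T\ge2$, a finite context set $X$, a class $\Pi$ of maps $X\to A$, and a budget $B\in[0,1]^m$. In round $t$, a pair $(x_t,y_t)$ is drawn independently from an unknown distribution $D$. The learner sees $x_t$, chooses $a_t$, and observes only $z_t\sim S_{a_t}(\cdot\mid y_t)$.

For a possibly randomized decision rule $p$, let $r(p)$ and $c(p)$ be its mean reward and costs under $D$. The benchmark is

$$\mathrm{OPT}=\max\{r(Q):Q\in\Delta(\Pi),\ c(Q)\le B\}.$$

We consider only $D$ for which this program is feasible, and write $Q^*$ for a solution. Let $p_t(\cdot\mid x)$ be the law of $a_t$ given $x_t=x$ and the history, which includes the learner's earlier random choices. Regret and violation are

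$$R_t=\sum_{s\le t}(\mathrm{OPT}-r(p_s)),\qquad V_{t,k}=\sum_{s\le t}(c_k(p_s)-B_k).$$

We require both to stay small throughout the interaction:

$$\mathrm{Risk}=\mathbb E\max_{0\le t\le T}\max\{R_t,V_{t,1},\dots,V_{t,m}\}.$$

The *terminal risk* is the smaller quantity $\mathbb E\max\{0,R_T,V_{T,1},\dots,V_{T,m}\}$. For $2\le N\le2^T$, put $L=\ln N$ and

$$\mathrm{Risk}^*(T,N)=\sup_{X,\ |\Pi|\le N,\ B}\ \inf_{\text{learner}}\ \sup_D\ \mathrm{Risk}.$$

As is standard for bandits with knapsacks, the learner can avoid spending.

**Assumption 1 (Free action).** Some action $a_0$ has $c(a_0,y)=0$ for all $y$.

Constants $C$, and those hidden in asymptotic notation, depend only on the game and may change from line to line.

**Example 1 (Autocompletion).** Fix a finite vocabulary of at least two words, a metric $d\le1$ on it, and a tolerance $\nu\ge0$. The actions are one or more candidate words and the empty suggestion $a_0$. An outcome $(\bar a,F)$ consists of an intended word and a set $F$ of acceptable candidates, all within distance $\nu$ of $\bar a$.

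Suggesting $a$ earns $\mathbf 1\{a\in F\}$ and costs $d(a,\bar a)$. The signal is "accept" if $a\in F$ and $\bar a$ otherwise. The empty suggestion earns nothing, costs nothing, and reveals $\bar a$. This is the feedback model of Agarwal et al. (2023), with an absolute budget in place of their constraint relative to the most faithful policy.

**Example 2 (Pacing).** There are two actions $a_0,a$ and outcomes $y\in\{0,1\}$. Action $a$ has reward and cost both equal to $y$, and $a_0$ has both equal to zero. The goal is to spend the budget without exceeding it.

### 2.2 Observability indices and minimax rates

Let $u_a$ be the $(m+1)\times Y$ matrix with rows $r(a,\cdot),-c_1(a,\cdot),\dots,-c_m(a,\cdot)$. For prices $w\in(0,\infty)^{m+1}$ and a full-support distribution $\theta$ on $Y$, define

$$O(w,\theta)=\operatorname*{argmax}_{a\in A}\ w^\top u_a\theta .$$

A set $O\subseteq A$ is a *block* if the prices $w$ for which $O=O(w,\theta)$ for some such $\theta$ span $\mathbb R^{m+1}$. Thus blocks describe ties that do not depend on exceptional prices.

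For $H\subseteq A$, let $\mathrm{Obs}(H)\subseteq\mathbb R^Y$ be the span of the constant vector and the rows of $S_a$, $a\in H$. These are the functions that can be estimated without bias using actions in $H$. Relative to a block $O$, the *level* of a function $f\in\mathbb R^Y$ is the first of the following that applies:

- $0$, if $f\in\mathrm{Obs}(\emptyset)$;
- $1$, if $f\in\mathrm{Obs}(O)$;
- $2$, if $f\in\mathrm{Obs}(A)$;
- $3$, otherwise.

**Definition 1.** The *comparison index* $i$ is the largest level of a row of $u_a-u_b$, over blocks $O$ and $a,b\in O$. The *accounting index* $j$ is the largest level of a cost $c_k(a,\cdot)$, over blocks $O$, $a\in O$ and $k\le m$.

These indices determine a rate $\rho=\rho(T,N)$:

| | $j=0$ | $j=1$ | $j=2$ | $j=3$ |
|---|---|---|---|---|
| $i=0$ | $0$ | $\sqrt T$ | $T^{2/3}$ | $T$ |
| $i=1$ | $\sqrt{TL}$ | $\sqrt{TL}$ | $\sqrt{TL}+T^{2/3}$ | $T$ |
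| $i=2$ | $T^{2/3}L^{1/3}$ | $T^{2/3}L^{1/3}$ | $T^{2/3}L^{1/3}$ | $T$ |
| $i=3$ | $T$ | $T$ | $T$ | $T$ |

**Theorem 1 (Lower bound).** Every game satisfying Assumption 1 has $\mathrm{Risk}^*(T,N)=\Omega(\rho)$. The same bound holds for terminal risk.

The proof is in Appendix B. Up to constants, $\rho$ is the sum of a comparison cost, shown in the first column, and an accounting cost, shown in the first row. Only the former grows with $L$. Actions must be compared separately in different parts of the context space, whereas spending is described by $m$ totals.

## 3 An Optimal Algorithm for Every Game

If either index is $3$, every algorithm attains the rate. The case $i=j=0$ needs no learning and is treated at the end of Appendix C. We describe the algorithm for the remaining cases.

### 3.1 The Compare Locally, Audit Rarely algorithm

To *play a block* $O$ means to choose uniformly from $A$ with probability $\eta$, which we call an *audit*, and uniformly from $O$ otherwise. Set

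$$\eta=\begin{cases}0&i,j\le1,\\ \tfrac12T^{-1/3}&i\le1,\ j=2,\\ \tfrac12(L/T)^{1/3}&i=2,\end{cases}\qquad \gamma=\begin{cases}(T/L)^{1/2}&i=1,\\(T/L)^{2/3}&i=2.\end{cases}$$

Playing whole blocks makes spending estimable. Let $H=O$ if $\eta=0$, and $H=A$ otherwise. By the definition of $j$, there is a function $f_O:H\times Z\to\mathbb R^m$ such that, for every $y$,

$$\mathbb E_{a\sim\mathrm{Unif}(H),\,z\sim S_a(\cdot\mid y)}f_O(a,z)=\frac1{|O|}\sum_{b\in O}c(b,y).$$

Our cost estimate is $\hat c_t=f_O(a_t,z_t)$ if $\eta=0$, and $\hat c_t=\mathbf 1\{\text{audit}\}f_O(a_t,z_t)/\eta$ otherwise.

The key lemma says that blocks also suffice for comparing policies. Its constant is uniform over prices, even though the regions where different actions are optimal can degenerate as the prices vary.

**Lemma 1.** Let $w\ge0$ with $\|w\|_1\le1$, and put $g_a=w^\top u_a\in\mathbb R^Y$.

(a) If $i=0$, some block consists of actions that maximize $g_a(y)$ for every $y$.

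(b) If $i\in\{1,2\}$, then for each $q\in\Delta(A)$ there is a distribution over pairs $(O,q')$ with the following properties. The set $O$ is a block. Each $q'(\cdot\mid a,z)$ is a distribution on the support of $q$ satisfying $q'\ge q/2$. When $O$ is played,

$$\mathbb E[g_b(y)-g_a(y)]\le\varphi+\gamma\,\mathbb E\left[1-\frac{q(b)}{q'(b\mid a,z)}\right]\tag{1}$$

for every $y$ and every $b$ in the support of $q$. Here $\varphi=\eta+C/\gamma$ if $i=1$, and $\varphi=\eta+C/(\eta\gamma)$ if $i=2$.

Let $E=C_1\rho\ln T$ for a sufficiently large constant $C_1$.

> **Algorithm 1: Compare Locally, Audit Rarely**
>
> For epochs $n=0,1,\dots$, initialize $\omega$ uniformly on $\Pi$ and $\lambda=\hat V=0\in\mathbb R^m$. In each round of the epoch:
>
> 1. Set $w=(2^{-n},\lambda)/(m+1)$.
> 2. Observe $x_t$ and set $q(b)=\omega\{\pi:\pi(x_t)=b\}$.
> 3. Draw $(O,q')$ from Lemma 1(b) and play $O$.
> 4. Multiply each $\omega(\pi)$ by $q'(\pi(x_t)\mid a_t,z_t)/q(\pi(x_t))$.
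> 5. Add $\hat c_t-B$ to $\hat V$. Replace $\lambda$ by the projection of $\lambda+(\hat c_t-B)/\rho$ onto $[0,1]^m$.
> 6. End the epoch if some $\hat V_k\ge4E$.
>
> If $i=0$, replace steps 2–4 by playing the block from Lemma 1(a).

### 3.2 Regret guarantee

**Theorem 2 (Classification).** Every game satisfying Assumption 1 has

$$\Omega(\rho)\le\mathrm{Risk}^*(T,N)\le O(\rho\ln^2T).$$

If $\max\{i,j\}\in\{1,2\}$, then with probability $1-O(1/T)$, Algorithm 1 satisfies $R_t=O(\rho\ln T)$ and $V_{t,k}=O(\rho\ln^2T)$ for all $t$ and $k$.

We prove Lemma 1 and Theorem 2 in Appendix C, and discuss three consequences here.

**User-triggered supervision.** Small changes in the interaction lead to different rates.

**Corollary 1.** In Example 1, the rate $\rho$ is:

1. $\sqrt{TL}$, if $\nu=0$;
2. $\sqrt{TL}+T^{2/3}$, if there is one candidate and another word lies within distance $\nu$ of it;
3. $T^{2/3}L^{1/3}$, if two candidates lie within distance $\nu$ of each other.

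In the second case the learner only decides when to show a suggestion. It must withhold about $T^{2/3}$ suggestions to measure its spending, but this number does not grow with the policy class. In the third case, withheld suggestions must also teach it which candidate is more faithful in each context.

**All seven rates occur.** Corollary 1 gives three, and the game whose only action is $a_0$ has rate $0$. In Example 2 the actions tie only when the two prices are equal, so all blocks are singletons and $i=0$. Its rate is $\sqrt T$ if $a$ reveals $y$. If $a$ gives no signal, the rate is $T^{2/3}$ when $a_0$ reveals $y$, and $T$ when $a_0$ also gives no signal.

**Removing violation.** Suppose $B_{\min}=\min_kB_k>0$ and Algorithm 1 applies. Play $a_0$ for $O(\rho\ln^2T/B_{\min})$ rounds before starting it. Then, with probability $1-O(1/T)$, every $V_{t,k}$ is nonpositive and regret is $O(\rho\ln^2T/B_{\min})$.

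## 4 Improving Regret for a Fixed Policy Class and Budget

Theorem 2 takes the worst policy class and budget. For a particular choice, the constraints may permit some exploration for free. We now determine the rate in this finer sense.

Fix $X,\Pi,B$, and allow constants to depend on them. We can remove contexts by treating maps $X\to A$ as actions, pairs $(x,y)$ as outcomes, and pairs $(x,z)$ as signals. Indeed, a learner can draw its random bits for a round before seeing the context. We reuse $A,Y,Z,K$ for this larger game.

### 4.1 The trade-off between regret and violation

Let the unknown outcome distribution $\theta$ belong to a known set $\Theta\subseteq\Delta(Y)$. Consider any shortfalls $\ell_0,\dots,\ell_m:\Theta\times\Delta(A)\to[-1,1]$ that are affine in their second argument, and put

$$\mathrm{Reg}_k(\theta)=\mathbb E_\theta\max_{0\le t\le T}\sum_{s\le t}\ell_k(\theta,p_s).$$

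Our setting has $\ell_0=\mathrm{OPT}-r$ and $\ell_k=c_k-B_k$. On finite instances, the per-round reward and constraint regrets of Agarwal et al. (2023) also have this form.

Write $\mathsf H^2(P,P')=\sum_z(\sqrt{P(z)}-\sqrt{P'(z)})^2$. For nonempty $U\subseteq\Theta$, define

$$W_U(p)=\sum_ap(a)\sup_{\theta,\theta'\in U}\mathsf H^2(S_a\theta,S_a\theta').$$

**Definition 2.** Positive tolerances $\beta_0,\dots,\beta_m$ are *affordable* if, for every nonempty $U\subseteq\Theta$ with $|U|\le K$, some $p\in\Delta(A)$ satisfies

$$\ell_k(\theta,p)\le\beta_k\bigl(1/T+W_U(p)\bigr)\qquad\text{for all }\theta\in U\text{ and all }k.\tag{2}$$

**Theorem 3 (Trade-off).**

(a) If the tolerances are affordable, some learner satisfies, for all $\theta$ and $k$,

$$\mathrm{Reg}_k(\theta)\le\mathbb E_\theta\sum_{t\le T}\max\{0,\ell_k(\theta,p_t)\}\le C\beta_k\ln^2T+1.$$

(b) Otherwise, every learner has $\mathrm{Reg}_k(\theta)\ge\beta_k/(2K(m+1))^3$ for some $\theta$ and $k$.

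### 4.2 The possible exponents

**Theorem 4.** Suppose $\Pi$ contains the policy that always plays $a_0$, and every $B_k$ is positive. There is an exponent

$$\alpha\in\bigl(\mathbb Q\cap[0,2/3]\bigr)\cup\{1\}$$

such that the minimax risk is $O(T^\alpha\ln^2T)$ and, if $\alpha>0$, is $\Omega(T^\alpha)$. Every exponent in this set occurs in a game without contexts. In these examples the lower bound also holds for terminal risk.

Both theorems are proved in Appendix D. The classical classification has three gaps between its exponents $0,\frac12,\frac23,1$. Constraints fill the first two densely and leave the third empty.

## 5 Discussion

Learning under a partially observed constraint has two separate costs: comparing actions at the relevant prices, and measuring total spending. Their sum gives the minimax rate over policy classes and budgets. Fixing the class and budget reveals a much richer set of rates.

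Several questions remain. Our bounds leave a factor $\ln^2T$, and their constants depend on the game. Algorithm 1 keeps a weight for every policy, so we make no claim of oracle efficiency. Finally, Theorem 3(b) uses the running maximum. We have not shown that every fixed instance has a rational exponent when only terminal risk is measured.

## Appendix A. Related work

Bandits with knapsacks (Badanidiyuru et al., 2018), their contextual versions (Badanidiyuru et al., 2014; Agrawal et al., 2016), and bandits with per-round constraints (Pacchiano et al., 2021) observe the chosen action's reward and cost. Such feedback makes both of our indices at most $1$. The closest work with missing constraint feedback is Agarwal et al. (2023).

Our comparison index extends the local and global observability conditions of Bartók et al. (2014). Contextual partial monitoring is studied by Kirschner et al. (2023) and Balagopalan et al. (2026). Kwon and Perchet (2017) obtain the optimal worst-case rate for approaching a known polytope under partial monitoring. Lattimore (2022) finds nonclassical exponents with infinitely many outcomes or with Rustichini's regret. Theorem 4 has a different mechanism, with finitely many outcomes and the usual linear-programming benchmark.

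Several of our tools are borrowed. Lemma 1 uses exploration by optimization (Lattimore and Szepesvári, 2020), in a high-probability form in the spirit of Foster et al. (2022). Its geometric step is related to the analysis of locally observable games by Lattimore and Szepesvári (2019). The primal–dual scheme follows Immorlica et al. (2022), and Chzhen et al. (2023) use a related doubling rule triggered by overspending. Definition 2 is related to the decision-estimation coefficient (Foster et al., 2021), whose general bounds leave polynomial gaps when rewards are hidden (Foster et al., 2023). We avoid those gaps by allowing constants to depend on the numbers of actions and signals.

## Appendix B. Proofs from Section 2

Let $\theta$ have full support, and let the entries of $v$ sum to zero. Bounding KL divergence by $\chi^2$ divergence gives

$$\mathrm{KL}\bigl(S_a(\theta+\epsilon v)\,\|\,S_a(\theta+\epsilon'v)\bigr)\le C(\epsilon-\epsilon')^2\,\mathbf 1\{S_av\ne0\}\tag{3}$$

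for sufficiently small $|\epsilon|,|\epsilon'|$.

We prove the comparison bound when $i\ge1$ and the accounting bound when $j>i$. Together they imply Theorem 1, since the comparison cost dominates when $j\le i$.

### B.1 The comparison bound

Choose a block $O$ and $a,b\in O$ attaining the index $i$. Let $H=\emptyset,O,A$ for $i=1,2,3$, respectively. There is $v\perp\mathrm{Obs}(H)$ with $(u_a-u_b)v\ne0$. The prices producing $O$ span $\mathbb R^{m+1}$, so we can choose $w,\theta$ with

$$O=O(w,\theta),\qquad w^\top(u_a-u_b)v\ne0.$$

Put $g_{a'}=w^\top u_{a'}$ and $\theta_\pm=\theta\pm\epsilon v$. Let $a_\pm$ maximize $\pm g_{a'}\cdot v$ over $a'\in O$. For small $\epsilon$, the action $a_\pm$ is optimal at $\theta_\pm$. Define the nonnegative gaps $\delta_\pm(a')=(g_{a_\pm}-g_{a'})\cdot\theta_\pm$. For a constant $\kappa>0$,

$$\delta_+(a')+\delta_-(a')\ge\epsilon(g_{a_+}-g_{a_-})\cdot v\ge\kappa\epsilon\quad\text{for all }a',\tag{4}$$

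and $\delta_\pm(a')\ge\kappa$ for $a'\notin O$.

Let $n=\lfloor\log_2N\rfloor$. Contexts $(e,s)$ are uniform on $[n]\times\{\pm\}$. For $\sigma\in\{\pm\}^n$, let $D_\sigma$ have outcome law $\theta_{s\sigma_e}$ at $(e,s)$, and put $\pi_\sigma(e,s)=a_{s\sigma_e}$. Take these $2^n$ policies as $\Pi$.

The mean cost of $\pi_\sigma$ under $D_\sigma$ does not depend on $\sigma$. Take it as $B$. Then $\pi_\sigma$ is feasible under $D_\sigma$, so $w_0R_T+\sum_kw_kV_{T,k}$ is at least the learner's total mean gap. It suffices to bound the expectation of this gap from below.

Let $G_e(\sigma)$ be the contribution of the contexts $(e,\pm)$ to that expectation, and obtain $\sigma'$ by flipping $\sigma_e$. By (4), the contributions of any fixed decision rule under $\sigma$ and $\sigma'$ sum to at least $\kappa\epsilon/n$. Both are nonnegative, so

$$G_e(\sigma)+G_e(\sigma')\ge\frac{\kappa\epsilon T}{n}\bigl(1-\mathrm{TV}(\mathbb P_\sigma,\mathbb P_{\sigma'})\bigr).$$

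By (3) and the chain rule, $\mathrm{KL}(\mathbb P_\sigma\|\mathbb P_{\sigma'})$ is at most $C\epsilon^2T/n$, $C\epsilon^2G_e(\sigma)$, or $0$, for $i=1,2,3$. In the second case we used that every informative action lies outside $O$ and has gap at least $\kappa$.

Take $\epsilon$ to be a small constant times $(n/T)^{1/2}$, $(n/T)^{1/3}$, or $1$, respectively. Pinsker's inequality gives $\mathrm{TV}\le1/2$, unless $i=2$ and $G_e(\sigma)\ge(T/n)^{2/3}$. In either event, $G_e(\sigma)+G_e(\sigma')=\Omega(\epsilon T/n)$. Summing over $e$ and averaging over $\sigma$ gives terminal risk $\Omega(\epsilon T)$ for some $\sigma$, as required.

### B.2 The accounting bound

Suppose $j>i$. Choose a block $O=O(w,\theta)$, an action $a\in O$, and a cost $c_k(a,\cdot)$ of level $j$. Let $H=\emptyset,O,A$ for $j=1,2,3$. Choose $v\perp\mathrm{Obs}(H)$ with $c_k(a,\cdot)\cdot v=1$. Since $i<j$, cost differences within $O$ belong to $\mathrm{Obs}(H)$. Hence

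$$c_k(b,\cdot)\cdot v=1\qquad\text{for every }b\in O.\tag{5}$$

Use one context and $\Pi=\{a,a_0\}$, and let $B$ be the mean cost of $a$ under $\theta$. Both $\theta$ and $\theta'=\theta+\epsilon v$ give feasible instances, by Assumption 1. Suppose the terminal risk is at most $\delta$ on both.

For any sequence of plays, evaluate $R_T$ and $V_T$ using $\theta$, and set

$$J=\max\{0,R_T,V_{T,1},\dots,V_{T,m}\},\qquad M=\sum_tp_t(A\setminus O).$$

As in B.1, $w_0R_T+\sum_{k'}w_{k'}V_{T,k'}\ge\kappa M$ for a constant $\kappa>0$. All prices are positive, so $M\le CJ$ and $V_{T,k}\ge-CJ$. By (5), the same plays violate constraint $k$ under $\theta'$ by at least

$$V_{T,k}+\epsilon T-C\epsilon M\ge\epsilon T-CJ.$$

The divergence $\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\theta'})$ is at most $C\epsilon^2T$, $C\epsilon^2\delta$, or $0$, for $j=1,2,3$. When $j=2$ we may assume $\delta\le T^{2/3}$. Taking $\epsilon$ to be a small constant times $T^{-1/2}$, $T^{-1/3}$, or $1$ therefore gives $\mathrm{TV}\le1/4$.

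The event $J\le4\delta$ has probability at least $3/4$ under $\theta$, and so at least $1/2$ under $\theta'$. Thus $\delta\ge(\epsilon T-C\delta)/2$, which gives $\delta=\Omega(\epsilon T)$. ∎

## Appendix C. Proofs from Section 3

### C.1 Proof of Lemma 1

Outside finitely many proper subspaces, a positive price $w$ has the property that every $O(w,\theta)$ is a block. Call such prices *generic*. They are dense among nonnegative prices.

**Part (a).** For generic $w$, the vectors $g_a$ with $a\in O(w,\theta)$ differ by constants and tie at $\theta$, so they are equal. Therefore $O(w,\cdot)$ is locally constant, hence constant, on the interior of the simplex. Its actions are optimal for every outcome by continuity. For other prices, take a limit along a subsequence with a fixed block.

**Part (b).** The pairs $(O,q')$ form a compact set, on which both sides of (1) are continuous. By the minimax theorem, it suffices to satisfy (1) on average over an arbitrary prior $\mu$ on $(b,y)$. By continuity we may assume that $\mu$ has full support on $\mathrm{supp}(q)\times Y$ and that $w$ is generic.

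Let $\mu_b$ be the marginal probability of $b$, let $\theta_b$ be the conditional law of $y$, and put $\bar\theta=\sum_b\mu_b\theta_b$.

*Information.* Let $\mu_b^z$ be the posterior probability of $b$ after action $a$ produces $z$. Choose $q'(b\mid a,z)=(q(b)+\mu_b^z)/2$. Given $a$, the last expectation in (1), averaged over $\mu$, equals

$$I(a)=\mathbb E_z\sum_b\mu_b^z\frac{\mu_b^z-q(b)}{\mu_b^z+q(b)}=\frac12\,\mathbb E_z\sum_b\frac{(\mu_b^z-q(b))^2}{\mu_b^z+q(b)}.$$

Fix $b$ and put $h=\mathbb E_z|\mu_b^z-q(b)|$. Cauchy–Schwarz gives $I(a)\ge h^2/(2\mu_b+2q(b))$. Also,

$$h\ge|\mu_b-q(b)|,\qquad 2h\ge\mathbb E_z|\mu_b^z-\mu_b|=\mu_b\|S_a(\theta_b-\bar\theta)\|_1.$$

Use the first bound when $q(b)>3\mu_b$, noting that the norm is at most $2$, and use the second otherwise. In both cases,

$$I(a)\ge\frac{\mu_b}{32}\|S_a(\theta_b-\bar\theta)\|_1^2.\tag{6}$$

*Regret.* Put $\bar O=O(w,\bar\theta)$ and fix $\bar a\in\bar O$. Every action in $\bar O$ has prior regret $\sum_b\mu_b(g_b-g_{\bar a})\cdot\theta_b$. Let $b$ index the largest summand, put $v=\theta_b-\bar\theta$, and define

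$$\psi(s)=\max_a\,(g_a-g_{\bar a})\cdot(\bar\theta+sv).$$

This function is convex and piecewise linear, with $\psi(0)=0$. The prior regret of $\bar O$ is at most $K\mu_b\psi(1)$.

Let $J$ be the largest value of $(g_a-g_{a'})\cdot v$ over $s\in[0,1]$ and $a,a'\in O(w,\bar\theta+sv)$. Let $O^*$ be a block attaining it. The subdifferentials $\partial\psi(s)$, $s\in[0,1]$, together cover an interval containing zero. Each has length at most $J$, and at most $K-1$ have positive length. Hence every action optimal somewhere on the segment satisfies $(g_a-g_{\bar a})\cdot v\le KJ$.

It follows that $\psi(1)\le KJ$, so $\bar O$ has prior regret at most $K^2\mu_bJ$. Moreover, each $a\in O^*$ is at least as good as $\bar a$ at some point of the segment. Therefore $(g_{\bar a}-g_a)\cdot\bar\theta\le KJ$.

*Combining the bounds.* There are finitely many spaces $\mathrm{Obs}(H)$. Hence a constant $C_0$, depending only on the signal matrices, satisfies

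$$|f\cdot v|\le C_0\max_{a\in H}\|S_av\|_1$$

whenever $H\ne\emptyset$, $f\in\mathrm{Obs}(H)$ and $\|f\|_\infty\le1$. Apply this to the difference $g_a-g_{a'}$ defining $J$.

If $i=1$, some action in $O^*$ has $\|S_av\|_1\ge J/C_0$. Play $O^*$ with probability $\mu_b$, and $\bar O$ otherwise. The prior regret is at most $\eta+2K^2\mu_bJ$. By (6), the mean information is at least $(\mu_bJ)^2/(64KC_0^2)$.

If $i=2$, such an action exists in $A$. Play $\bar O$. The prior regret is at most $\eta+K^2\mu_bJ$, and audits give mean information at least $\eta(\mu_bJ)^2/(32KC_0^2)$.

In each case, subtract $\gamma$ times the information from the regret and maximize the resulting quadratic in $\mu_bJ$. This gives the stated $\varphi$. ∎

### C.2 Proof of Theorem 2

The lower bound is Theorem 1. If either index is $3$, use $\mathrm{Risk}\le T$. Assume next that $\max\{i,j\}\in\{1,2\}$. Throughout, $I$ denotes an initial segment of an epoch, and $R(I),V_k(I),\hat V_k(I)$ denote sums over that segment.

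**Comparing policies.** Write $u(p)=(r(p),-c(p))$ and $d_t(\pi)=w_t^\top(u(\pi)-u(p_t))$. Suppose $i\ge1$. Step 4 keeps $\omega_t$ a probability vector with positive entries. Since $w_t$ is chosen before $x_t$, averaging (1) over $(x_t,y_t)$ gives

$$\mathbb E\left[\frac{\omega_t(\pi)}{\omega_{t+1}(\pi)}\,\middle|\,\text{history}\right]\le1-\frac{d_t(\pi)-\varphi}{\gamma}\le e^{-(d_t(\pi)-\varphi)/\gamma}.$$

Thus, with the inner sum starting at the beginning of the epoch,

$$\sum_\pi\frac{Q^*(\pi)}{\omega_{t+1}(\pi)}\exp\left(\sum_{s\le t}\frac{d_s(\pi)-\varphi}{\gamma}\right)$$

is a nonnegative supermartingale with initial value at most $N$. Apply Ville's inequality, $\omega_{t+1}(\pi)\le1$, and Jensen's inequality. A union bound over at most $T$ epochs shows that, with probability at least $1-1/T$,

$$\sum_{t\in I}d_t(Q^*)\le T\varphi+\gamma\ln(NT^2)\le C\rho\ln T\qquad\text{for all }I.\tag{7}$$

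If $i=0$, the final bound holds deterministically because $d_t(Q^*)\le\eta$.

**Estimating costs.** If $\eta=0$, then $\hat c_t$ is bounded and conditionally unbiased for $c(p_t)$, and $T=O(\rho^2)$. If $\eta>0$, each coordinate has conditional bias at most $\eta$, and its magnitude and conditional second moment are at most $C/\eta$. In this case $\eta T=O(\rho)$, $1/\eta=O(\rho)$ and $T/\eta=O(\rho^2)$.

Apply Freedman's inequality, and a Chernoff bound for the number of audits. With probability $1-O(1/T)$, simultaneously for all $I$ and $k$,

$$|\hat V_k(I)-V_k(I)|\le C\rho\ln T,\qquad\left|\sum_{t\in I}\lambda_t\cdot(\hat c_t-c(p_t))\right|\le C\rho\ln T,\tag{8}$$

and $\sum_{t\le T}\|\hat c_t-B\|_2^2\le C\rho^2\ln T$. The standard inequality for projected gradient ascent then gives, for every $\lambda\in[0,1]^m$,

$$\sum_{t\in I}(\lambda-\lambda_t)\cdot(\hat c_t-B)\le\frac{m\rho}2+\frac1{2\rho}\sum_{t\in I}\|\hat c_t-B\|_2^2\le C\rho\ln T.\tag{9}$$

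**One epoch.** Since $c(Q^*)\le B$, inequality (7) implies that in epoch $n$,

$$2^{-n}R(I)+\sum_{t\in I}\lambda_t\cdot(c(p_t)-B)\le C\rho\ln T.$$

Combine this with (8) and (9), taking $\lambda$ to be zero or a coordinate vector. None of these constants depends on $C_1$. For large enough $C_1$, we therefore have

$$2^{-n}R(I)+\max\{0,V_1(I),\dots,V_m(I)\}\le E,\tag{10}$$

as well as $|\hat V_k(I)-V_k(I)|\le E$, $\|\hat c_t-B\|_\infty\le E$ and $E\ge1$.

**Summing over epochs.** If epoch $n$ ends through step 6, some violation in it is at least $3E$. By (10), its regret is at most $-2^{n+1}E$. Regret is at least $-T$, so there are $O(\ln T)$ epochs.

Every initial segment has $\hat V_k(I)\le5E$, and hence $V_k(I)\le6E$. Thus $V_{t,k}=O(E\ln T)$ at all times.

In epoch $0$, (10) gives $R_t\le E$. In epoch $n\ge1$, the current segment contributes at most $2^nE$, the previous epoch contributes at most $-2^nE$, and all earlier epochs contribute negatively. So $R_t\le E$ throughout. The failure event adds $O(1)$ to the risk.

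**The case $i=j=0$.** Run the algorithm with $\eta=0$ and with $\rho$ replaced by $\sqrt T$. Take $\hat c_t$ to be the known constant cost of the block. The rules $p_t$ are then deterministic and independent of the context and of $D$. The analysis above bounds the per-round regret and violation of their average by $O(T^{-1/2}\ln^2T)$, for every feasible $D$. Any limit point of these averages in $\Delta(A)$, as $T\to\infty$, has nonpositive regret and violation for all such $D$. Playing it has risk zero. ∎

### C.3 Proof of Corollary 1

Each action observes its own reward, and $a_0$ observes all costs, so $i,j\le2$. A candidate $a$ is uniquely optimal under the outcome $(a,\{a\})$. It is worse than $a_0$ under $(a',\emptyset)$ for any word $a'\ne a$. Hence $i\ge1$ by Lemma 1(a).

If $\nu=0$, each action also observes its own cost, so $i=1$ and $j\le1$.

In the second case, the only possible block with two actions is $A$, so $i=1$. The set $\{a\}$ is a block. If $0<d(a,a')\le\nu$, the outcomes $(a,\{a\})$ and $(a',\{a\})$ give $a$ the same signal and different costs. Hence $j=2$.

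In the third case, let $a,a'$ be the nearby candidates, and put $y=(a,\{a,a'\})$ and $y'=(a',\{a,a'\})$. For prices $(1,\lambda)$ with $0<\lambda<1$, exactly $a$ and $a'$ are optimal under the equal mixture of $y$ and $y'$. Perturb this mixture slightly to have full support, then move mass between $y$ and $y'$ to restore the tie. This shows that $\{a,a'\}$ is a block. Neither action distinguishes $y$ from $y'$, while their cost difference changes sign between them. Hence $i=2$. ∎

## Appendix D. Proofs from Section 4

### D.1 Proof of Theorem 3

**Part (a).** We first extend (2) to every nonempty $U\subseteq\Theta$. For each $\theta\in U$, the distributions $p$ satisfying its inequalities in (2) form a compact convex set. Any $K$ of these sets intersect, because $W_{U'}\le W_U$ for $U'\subseteq U$. Since $\Delta(A)$ has dimension $K-1$, Helly's theorem shows that they all intersect.

Before round $t$, let $n_a$ be the number of plays of $a$ and $\hat P_a$ their empirical signal distribution. Put $\Gamma=|Z|\ln(T+1)+\ln(KT^2)$ and

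$$U_t=\{\theta\in\Theta:n_a\mathsf H^2(\hat P_a,S_a\theta)\le\Gamma\text{ whenever }n_a>0\}.$$

Play a distribution satisfying (2) for $U_t$. If $U_t$ is empty, play arbitrarily and interpret $W_{U_t}$ as zero.

For $n$ independent samples from $P$, the method of types gives $\mathbb P(n\,\mathrm{KL}(\hat P\|P)>\Gamma)\le(n+1)^{|Z|}e^{-\Gamma}$. Since $\mathsf H^2\le\mathrm{KL}$, the true $\theta$ belongs to all $U_t$ with probability at least $1-1/T$.

The triangle inequality and $\mathsf H^2\le2$ give $W_{U_t}(a)\le8\Gamma/(n_a+1)$. Consequently,

$$\mathbb E\sum_tW_{U_t}(p_t)=\mathbb E\sum_tW_{U_t}(a_t)\le8K\Gamma(1+\ln T).$$

Summing (2), whose right side is positive, proves the claim. The failure event contributes at most $1$.

**Part (b).** Let $U$ witness the failure of affordability, and put $\kappa=(2K(m+1))^{-2}$. Let $\tau$ be the first $t$ with $\sum_{s\le t}W_U(p_s)\ge\kappa$, or $T$ if there is none. Condition (2) fails for the average of $p_1,\dots,p_\tau$. Hence, on every trajectory, some pair $(\theta,k)$ with $\theta\in U$ satisfies

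$$\sum_{s\le\tau}\ell_k(\theta,p_s)>\beta_k\left(\frac\tau T+\sum_{s\le\tau}W_U(p_s)\right)\ge\kappa\beta_k.\tag{11}$$

Each $p_t$ is determined before round $t$. Thus $\tau-1$ is a stopping time, and the event (11) is determined by the history up to that time. Fix $\theta_0\in U$. For some pair $(\theta,k)$, this event has probability at least $1/(K(m+1))=2\sqrt\kappa$ under $\theta_0$.

Let $\Lambda_t$ be the likelihood ratio of $\theta$ to $\theta_0$, and put

$$h_s=\sum_ap_s(a)\mathsf H^2(S_a\theta,S_a\theta_0)\le W_U(p_s).$$

Under $\theta_0$, the process $\sqrt{\Lambda_t}/\prod_{s\le t}(1-h_s/2)$, stopped at $\tau-1$, is a martingale of mean one. Its denominator is at least $1-\kappa/2$. Therefore $\mathbb E_{\theta_0}\sqrt{\Lambda_{\tau-1}}\ge1-\kappa/2$.

The two laws of the stopped history thus have squared Hellinger distance at most $\kappa$, and total variation distance at most $\sqrt\kappa$. So (11) has probability at least $\sqrt\kappa$ under $\theta$, giving $\mathrm{Reg}_k(\theta)\ge\kappa^{3/2}\beta_k$. ∎

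### D.2 Proof of Theorem 4

Take $\Theta=\Delta(Y)$, put $\ell=\max\{0,\ell_0,\dots,\ell_m\}$, and define

$$\beta^*(T)=\sup_{1\le|U|\le K}\ \min_{p\in\Delta(A)}\ \frac{\max_{\theta\in U}\ell(\theta,p)}{1/T+W_U(p)}.$$

By Theorem 3, the minimax risk lies between $\Omega(\beta^*(T))$ and $O(1+\beta^*(T)\ln^2T)$.

**The exponent is rational.** We use two facts from real algebraic geometry (Basu et al., 2006). A function defined by a first-order formula in polynomial inequalities is semialgebraic. A nonnegative semialgebraic function of one variable is either eventually zero or asymptotic to $CT^\alpha$, with $C>0$ and $\alpha$ rational.

The function $\beta^*$, for real $T\ge1$, has such a definition, because $U$ has boundedly many points and both $\mathrm{OPT}$ and $\mathsf H^2$ are semialgebraic. It is nondecreasing and at most $T$. Hence $\alpha\in\mathbb Q\cap[0,1]$, where we set $\alpha=0$ if $\beta^*$ vanishes.

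**No exponent lies in $(2/3,1)$.** First, $\ell$ is Lipschitz in $\theta$, uniformly in $p$. Indeed, an optimal mixture for $\theta$ becomes feasible for $\theta'$ after mixing in $a_0$ with weight $\min\{1,\|\theta-\theta'\|_1/B_{\min}\}$. So $\mathrm{OPT}$ is Lipschitz.

Suppose $\alpha<1$. Given $U$, fix $\bar\theta\in U$ and consider

$$F=\{\theta\in\Delta(Y):S_a\theta=S_a\bar\theta\text{ for all }a\}.$$

We have $W_F=0$. The Helly argument in D.1 gives $\min_p\sup_{\theta\in F}\ell(\theta,p)\le\beta^*(T)/T$, which tends to zero. Thus some $p$ has zero loss throughout $F$.

Hoffman's bound (1952) states that the distance to a nonempty polyhedron is at most a constant times the violation of its defining constraints. The constant depends only on the constraint matrix. Put $W=\max_aW_U(a)$. Each $\theta\in U$ has $\|S_a(\theta-\bar\theta)\|_1\le2\sqrt W$, so it lies within distance $C\sqrt W$ of $F$.

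Mix $p$ with the uniform distribution, giving the latter weight $\eta=T^{-1/3}$. The result $p'$ has $W_U(p')\ge\eta W/K$. For $\theta\in U$,

$$\ell(\theta,p')\le C\sqrt W+\eta\le C(\eta+W/\eta)\le CT^{2/3}\bigl(1/T+W_U(p')\bigr).$$

Hence $\alpha\le2/3$.

**Every remaining exponent occurs.** The game with only $a_0$ gives $\alpha=0$. Example 2 without signals gives $\alpha=1$ by B.2, whose budget is then fixed and positive. For integers $n>l\ge0$, we construct a game with

$$\alpha=\frac{2n-2l}{3n-2l}.$$

These values are exactly the rationals in $(0,2/3]$.

*The game.* An outcome is a pair of bits $(y_1,y_2)$, with means $(\xi,\zeta)$. The free action has reward zero. The other actions are bit strings $(s_1,\dots,s_n,h_1,\dots,h_l,e)$ and have reward one. Set $s_0=h_0=1$. For each expression $f$ in the list

$$s_k-y_1s_{k-1}\ \ (1\le k\le n),\qquad y_1h_{k-1}-h_k\ \ (1\le k\le l),\qquad\pm(e-y_2h_l)-s_n,$$

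there is a resource with cost $1/2+f/4\in[0,1]$ and budget $1/2$. Every action reveals $y_1$. Actions with $s_n=1$ also reveal $y_2$. There is one context, and $\Pi=A$.

For a distribution $p$, use bars for coordinate means, counting all coordinates of $a_0$, including $s_0$ and $h_0$, as zero. A distribution avoiding $a_0$ with means $\bar s_k=\xi^k$, $\bar h_k=\xi^k$ and $\bar e=\zeta\xi^l$ is feasible. So $\mathrm{OPT}=1$. Informally, the constraints allow $y_2$ to be observed at rate $\xi^n$, and require $\zeta$ to be known to accuracy $\xi^{n-l}$.

*Lower bound.* Write $\ell=\ell(\theta,p)$. The reward shortfall is $p(a_0)$, and each constraint shortfall is $\bar f/4-p(a_0)/2$. Hence $p(a_0)\le\ell$ and $\bar f\le6\ell$. Following the two chains gives

$$\bar s_n\le\xi^n+6n\ell,\qquad\bar h_l\ge\xi^l-7n\ell,\qquad|\bar e-\zeta\bar h_l|\le\xi^n+12n\ell.\tag{12}$$

Take independent bits, with $\xi=(\kappa/T)^{1/(3n-2l)}$ for a small constant $\kappa>0$. Consider $\zeta=1/2$ and $\zeta=1/2+\epsilon$, where $\epsilon=9\xi^{n-l}\le1/4$.

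No $p$ has loss at most $\xi^n/(14n)$ under both. Otherwise (12) would give $\bar h_l\ge\xi^l/2$ and $\epsilon\bar h_l\le4\xi^n$, contradicting the choice of $\epsilon$.

Suppose the terminal risk is at most $T\xi^n/(56n)$ under both distributions. By Markov's inequality, the time-averaged play has loss at most $\xi^n/(14n)$ with probability at least $3/4$ under each. These two events are disjoint, so the laws of the history have total variation distance at least $1/2$.

However, the first inequality in (12) shows that $y_2$ is observed at most $2T\xi^n$ times in expectation. The KL divergence between the two laws is therefore at most $CT\xi^n\epsilon^2=O(\kappa)$. For small $\kappa$, this contradicts Pinsker's inequality. The terminal risk is thus $\Omega(T\xi^n)=\Omega(T^\alpha)$.

*Upper bound.* Put $\delta=T^{-n/(3n-2l)}$, so that $T^\alpha=T\delta=\delta^{2l/n-2}$. Given $U$, let $\xi_-$ and $\xi_+$ be the extreme values of $\xi$. Let $d$ be the range of $\zeta$, and let $\zeta_0$ be one of its values. Choose a distribution $p$ avoiding $a_0$ with

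$$\bar s_k=\xi_-^k\ \ (k<n),\qquad\bar s_n=\sigma:=\max\{\xi_-^n,\delta\},\qquad\bar h_k=\xi_+^k,\qquad\bar e=\zeta_0\xi_+^l.$$

For all $\theta\in U$,

$$\ell(\theta,p)\le\delta+\max\{0,d\xi_+^l-\sigma\},\qquad W_U(p)\ge\max\bigl\{(\sqrt{\xi_+}-\sqrt{\xi_-})^2,\ \sigma d^2\bigr\}.$$

If $l\ge1$ and $\xi_+>2\xi_-$, then $d\xi_+^l\le\xi_+\le CW_U(p)$. Otherwise $\xi_+^l\le2^l\sigma^{l/n}$, and

$$d\xi_+^l-\sigma\le\frac{d^2\xi_+^{2l}}{4\sigma}\le4^l\sigma^{2l/n-2}W_U(p)\le4^lT^\alpha W_U(p),$$

where the last step uses $\sigma\ge\delta$ and $l<n$. In both cases, $\ell(\theta,p)\le CT^\alpha(1/T+W_U(p))$. Thus $\beta^*(T)=O(T^\alpha)$, matching the lower bound. ∎
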